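# A Short Proof of the Passivity-Based Stability Condition for Momentum Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moalemi and Forbes gave an explicit hyperparameter condition under which a momentum method drives the gradient to zero, for every function whose gradient lies in the sector $[0,L]$ and under every square-summable disturbance. This paper gives a short, self-contained proof of their theorem. The method is split into a gradient step and a velocity recursion, and the required energy inequality is obtained by expanding one contraction of the velocity. A single computation covers the whole parameter range, with no matrix inequality and no appeal to a passivity theorem. The same estimate bounds the iterates, so they converge to the minimizer whenever it is the only stationary point.

## I. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a continuously differentiable function to be minimized over $\mathbb R^n$. For $L>0$, write $f\in\mathcal F_{0,L}$ if $f$ has a minimizer $x^*$ such that

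$$
\langle x-x^*,\nabla f(x)\rangle\ \ge\ \frac1L\|\nabla f(x)\|^2\qquad\text{for all }x\in\mathbb R^n. \tag{1}
$$

This sector condition requires neither convexity nor a Lipschitz gradient. The methods studied here start from arbitrary points $x^{-1},x^0$ and iterate

$$
x^{k+1}=x^k+\beta(x^k-x^{k-1})-\alpha u^k,\qquad y^k=x^k+\gamma(x^k-x^{k-1}), \tag{2}
$$

$$
u^k=\nabla f(y^k+r^k), \tag{3}
$$

where $\alpha>0$, $0\le\beta<1$, $\gamma\ge0$, and $r$ is a disturbance. With $r=0$, this family contains gradient descent ($\beta=\gamma=0$), the heavy-ball method [2] ($\gamma=0$), and Nesterov's method [3] ($\gamma=\beta$).

Such recursions can be viewed as a linear system in feedback with the gradient [4]. For a positive lower sector bound, they are analyzed through the circle criterion in [5], [6], and gradient descent is analyzed through passivity in [7]. For quasi-nonexpansive operators, related inertial iterations are treated in [8], [9], whose conditions cover part of the parameter range considered here. In [1, Theorem 2], Moalemi and Forbes prove that $u^k\to0$ for every $f\in\mathcal F_{0,L}$ and every square-summable $r$, provided $D<1/L$, where

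$$
D=\begin{cases}
\dfrac{\alpha(2\gamma+1)}{2(1+\beta)}, & \beta\le\dfrac{\gamma}{1+\gamma},\\[2ex]
\dfrac{\alpha}{(1-\beta)^2}-\dfrac{\alpha(2\gamma+1)}{2(1-\beta)}, & \beta>\dfrac{\gamma}{1+\gamma}.
\end{cases} \tag{4}
$$

The proof in [1] passes through a loop transformation, the positive-real lemma, and the weak passivity theorem. Its main work is to solve a $3\times3$ matrix inequality through its seven principal minors, in two cases, with a separate argument for $\beta=\gamma/(1+\gamma)$. This paper replaces that work by the identity (10) below. The coordinates in which the identity appears are known: the auxiliary gradient sequence is used by Ghadimi, Feyzmahdavian, and Johansson [10], and a unified form of the splitting is used by Yang, Lin, and Li [11].

Section II fixes notation and matches the setting to that of [1]. Section III contains the complete proof, Section IV compares it with earlier arguments, and Section V concludes.

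## II. Preliminaries

### A. Notation

The norm $\|\cdot\|$ is Euclidean. For a sequence $u=(u^k)_{k\ge0}$ in $\mathbb R^n$, write $u\in\ell_2$ if $\|u\|_{\ell_2}^2=\sum_k\|u^k\|^2<\infty$. In one-step computations the index $k$ is dropped, and a superscript $+$ denotes the index $k+1$.

### B. Feedback Interpretation

The theorem in [1] is stated for a feedback loop with external inputs $r_1$ and $r_2$. Its linear block is (2), with input $r_1-u$ in place of $-u$ and with output $y-x^*$. Its nonlinear block maps $y-x^*+r_2$ to $u=\nabla f(y+r_2)$, which is called $y_2$ there. The loop transformation in [1] leaves these signals unchanged and introduces $\bar r_2=r_2-Dr_1$.

The hypotheses $r_1=0$ and $\bar r_2\in\ell_2$ of [1] therefore give exactly the system (2)–(3) with $r=\bar r_2\in\ell_2$. The conclusion to be proved is $u^k\to0$.

## III. Analysis

### A. Change of Coordinates

Define

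$$
d^k=x^k-x^{k-1},\qquad z^k=x^k-x^*+\frac{\beta}{1-\beta}\,d^k,\qquad c=\gamma-\frac{\beta}{1-\beta}.
$$

Since $z^+-z=(d^+-\beta d)/(1-\beta)$, the recursion (2) becomes

$$
z^+=z-\frac{\alpha}{1-\beta}\,u,\qquad d^+=\beta d-\alpha u,\qquad y-x^*=z+cd. \tag{5}
$$

Let $s=1$ if $c\ge0$, and $s=-1$ otherwise. The first branch of (4) applies exactly when $c\ge0$. Substituting $2\gamma+1=2c+\frac{1+\beta}{1-\beta}$ into either branch gives the single formula

$$
D=\frac{\alpha}{2(1-\beta)}+\frac{\alpha|c|}{1+s\beta}. \tag{6}
$$

### B. Energy Inequality

The following lemma concerns only the linear recursion and does not involve $f$.

**Lemma 1.** *Let $V=(1-\beta)\|z\|^2+|c|\,\|d\|^2$. Along (2), for any sequence $u$,*

$$
V^+-V\ \le\ 2\alpha\big(D\|u\|^2-\langle u,y-x^*\rangle\big). \tag{7}
$$

*Proof.* Squaring the first equation in (5) gives

$$
(1-\beta)\big(\|z^+\|^2-\|z\|^2\big)=-2\alpha\langle u,z\rangle+\frac{\alpha^2}{1-\beta}\|u\|^2. \tag{8}
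$$

Set $q=\alpha u/(1+s\beta)$, so that the second equation in (5) reads

$$
d^+=\beta d-(1+s\beta)q. \tag{9}
$$

Equivalently,

$$
d^++q=\beta\,(d-sq). \tag{10}
$$

Hence $\|d^++q\|^2\le\|d-sq\|^2$. Expanding both sides, and using $d^++sd=(1+s\beta)(sd-q)$ from (9), yields

$$
\|d^+\|^2-\|d\|^2\ \le\ -2\langle q,d^++sd\rangle=-2\alpha s\langle u,d\rangle+\frac{2\alpha^2}{1+s\beta}\|u\|^2. \tag{11}
$$

Add $|c|$ times (11) to (8). Since $s|c|=c$, the inner products sum to $-2\alpha\langle u,y-x^*\rangle$ by (5). The remaining terms sum to $2\alpha D\|u\|^2$ by (6). ∎

### C. Main Stability Result

The next statement is [1, Theorem 2], together with an explicit bound.

**Theorem 1.** *Let $f\in\mathcal F_{0,L}$, $\alpha>0$, $0\le\beta<1$, and $\gamma\ge0$. Let $D$ be given by (4), and suppose that $\varepsilon=1/L-D>0$. For any initial points and any $r\in\ell_2$, the solution of (2)–(3) satisfies*

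$$
V^T+\alpha\varepsilon\sum_{k=0}^{T-1}\|u^k\|^2\ \le\ V^0+\frac{\alpha}{\varepsilon}\|r\|_{\ell_2}^2\qquad\text{for all }T\ge1. \tag{12}
$$

*In particular, $u\in\ell_2$ and $u^k\to0$ as $k\to\infty$.*

*Proof.* At the point $y+r$, the sector bound (1) gives $\langle u,y-x^*\rangle\ge\|u\|^2/L-\langle u,r\rangle$. Inserting this into (7), and using $2\langle u,r\rangle\le\varepsilon\|u\|^2+\|r\|^2/\varepsilon$, gives

$$
V^+-V\ \le\ 2\alpha\big(\langle u,r\rangle-\varepsilon\|u\|^2\big)\ \le\ -\alpha\varepsilon\|u\|^2+\frac{\alpha}{\varepsilon}\|r\|^2 .
$$

Summing over $0\le k<T$ proves (12). Since $V^T\ge0$, it follows that $u\in\ell_2$. ∎

Convergence of the iterates is obtained in [1, Corollary 1] for $r=0$, assuming both a unique stationary point and $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$. Because (12) also bounds $V^T$, the condition at infinity can be dropped and the disturbance can be kept. The Appendix gives the details.

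**Corollary 1.** *Under the hypotheses of Theorem 1, the sequence $(x^k)$ is bounded and each of its limit points is a stationary point of $f$. If $x^*$ is the only stationary point, then $x^k\to x^*$.*

## IV. Discussion

The vector $q$ explains the two branches of (4). If $u^{k+1}=-su^k$ for all $k$, then $d^k=sq^k$ solves the velocity recursion, and both sides of (10) vanish. The first branch is thus determined by a gradient that alternates in sign, and the second by a gradient that stays constant. The sign of $c$ selects the relevant one.

Summing (7) shows that the linear block with feedthrough $D$ is passive, which recovers [1, Lemma 2] and its boundary case. The energy is in fact the one found there. For $c\ne0$, expanding $V/\alpha$ in the variables $x^k-x^*$ and $x^{k-1}-x^*$ gives the two storage matrices of [1, Appendix A]. What is new is that both are written as one sum of two squares and verified by the single contraction (10). The last step, the proof of Theorem 1, is the standard passivity estimate [12] written out.

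The closest results outside control theory concern inertial Krasnoselskii–Mann iterations. By (1), the map $x\mapsto x-\frac2L\nabla f(x)$ does not increase the distance to $x^*$. For $r=0$ and $\lambda=\alpha L/2<1$, the method is the iteration of Cortild and Peypouquet [9] for this map, with relaxation $\lambda$ and inertial parameters $(\beta-\lambda\gamma)/(1-\lambda)$ and $\gamma$. Their condition for constant parameters then becomes

$$
\lambda\big(1+\beta-2\gamma(1-\beta)\big)<(1-\beta)^2,
$$

which is $D<1/L$ with $D$ taken from the second branch of (4). The case $\gamma=\beta$ appears earlier in [8, Eq. (18)]. The corresponding result in [9] requires $\beta\ge\lambda\gamma$, $\gamma\le1$, and absolutely summable errors, so it does not contain Theorem 1. For example, it excludes $\beta=0<\gamma$. The energy in [8] also contains a negative term, and its nonnegativity needs a separate argument, whereas $V\ge0$ by definition.

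## V. Closing Remarks

The stability theorem of [1] follows from three elementary steps: squaring a gradient step, squaring the contraction (10), and applying the sector bound. The first two produce the two terms of (6), and the third produces the threshold $1/L$. Keeping the energy in the final estimate also gives convergence of the iterates without any condition on the gradient at infinity.

## Appendix: Proof of Corollary 1

By (12) and $\beta<1$, the sequence $(z^k)$ is bounded. Since $\|d^{k+1}\|\le\beta\|d^k\|+\alpha\|u^k\|$ and $u^k\to0$, the sequence $(d^k)$ is bounded and satisfies $\limsup\|d^k\|\le\beta\limsup\|d^k\|$. Thus $d^k\to0$, and $x^k=x^*+z^k-\frac{\beta}{1-\beta}d^k$ is bounded.

Suppose that $x^k\to\bar x$ along a subsequence. Along it, $y^k+r^k=x^k+\gamma d^k+r^k\to\bar x$, so continuity gives $\nabla f(\bar x)=\lim u^k=0$. If $x^*$ is the only stationary point, then it is the only limit point of the bounded sequence $(x^k)$, and therefore $x^k\to x^*$. ∎
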